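# The Limits of Remembering Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the symbolic semantics of Tobin-Hochstadt and Van Horn, a value remembers the contracts it has passed and is not checked against them again. We show that, when contracts may depend on functions, no sound verification algorithm can recover everything that follows from this rule. The lower bound holds for simply typed programs consisting of one tail-recursive loop, even if every computed integer is widened to an unknown.

The proof rests on a new undecidable problem. A nondeterministic flowchart increments, resets and records three counters, and has no tests. Is the final value of a given counter always among the recorded values? It follows that redundancy of a computation on all paths is undecidable in the classical setting of global value numbering.

We also give a matching upper bound for simply typed programs in which finitely many integers are tracked exactly. A version of the rule that compares closures structurally to a fixed depth, and by identity below it, is sound and decidable at all type orders. It needs no bound on environments, on the stack, or on the number of remembered contracts. At unbounded depth it is undecidable.

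## 1. Verification by remembering

A contract check is often unnecessary because the same value has already passed the same contract. Tobin-Hochstadt and Van Horn [17] build this observation into their symbolic semantics. Each value carries a set of contracts, a successful check adds to the set, and a check against a member of the set is skipped. The rule needs no solver and knows nothing about what a predicate means.

To make the semantics computable, they approximate base values, environments and control [17, Theorem 4]. For simply typed programs, the last two approximations look avoidable. Higher-order model checking decides reachability over finite data with exact closures and an exact stack [9, 16, 18]. One might therefore hope for a verifier that gives up arithmetic and loses nothing else.

We show that there is no such verifier, and that the obstacle is remembering. Figure 1 has all the ingredients. Its top-level expression cannot be blamed, because any value returned by `guard` remembers the contract that `use` demands. The closure in that contract is built twice, and the two copies are syntactically equal. Once such calls are placed in a loop, it becomes undecidable whether the contract demanded at the end is always remembered.

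```
(define (zero u) u)
(define ((succ c) u) (c (+ u 1)))
(define ((ne c) y) (not (= y (c 0))))

(module checks
  (provide [guard ([c : any] -> (any -> (ne c)))]
           [use   ([c : any] -> ((ne c) -> any))])
  (define ((guard c) v) v)
  (define ((use c) v) v))

> (use (succ zero) (guard (succ zero) •))
```
**Figure 1.** A client verified by remembering

We first recall the symbolic semantics, and restrict its rule to avoid an unsoundness (§2). We then study counters without tests (§3) and translate them into contracts (§4). Next we recover decidability by bounding the depth of comparison (§5). Related work follows (§6), and the longer proofs are in the appendix.

**Contributions**

1. We prove that it is undecidable whether a flowchart with three increment-and-reset counters and no tests always ends on a recorded value (Theorem 1).
2. We give a family of simply typed loops that are safe exactly when remembering says so, under any widening of integers. Every sound verifier misses some of the safe ones (Theorem 2).
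3. For simply typed programs, we give a sound semantics for each comparison depth $d$ (Theorem 3). With finitely many tracked integers, it is decidable exactly when $d$ is finite (Theorem 4).

## 2. Symbolic PCF with contracts

### 2.1 Syntax and semantics

We work in call-by-value PCF with integers $\mathsf N$, Booleans $\mathsf B$, recursion $\mu X.E$, and the total operations $+$, $-$, $\mathsf{zero?}$ and $\mathsf{false?}$. An *unknown* $\bullet^T$ stands for a missing value of type $T$. The monitor $\mathsf{mon}^\ell(E,E')$ checks the value of $E'$ against the predicate $E$. Its concrete rule is

$$\mathsf{mon}^\ell(E,V)\longmapsto \mathsf{if}\ (E\ V)\ V\ \mathsf{blame}^\ell .$$

Function contracts follow the lax rule of [17], which we treat as an abbreviation:

$$\begin{aligned}
\mathsf{mon}^{f,g}(\mathsf{flat}(E),E')&=\mathsf{mon}^f(E,E'),\\
\mathsf{mon}^{f,g}(C\mapsto\lambda X.D,\ E)&=\big(\lambda G.\lambda X.\ \mathsf{mon}^{f,g}(D,\ G\ \mathsf{mon}^{g,f}(C,X))\big)\ E.
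\end{aligned}$$

We write $\mathsf{any}$ for $\mathsf{flat}(\lambda y.\mathsf{tt})$.

A *program* is a closed, well-typed term of base type without blame expressions. It *blames* $\ell$ if it can reduce to $\mathcal E[\mathsf{blame}^\ell]$ for some evaluation context $\mathcal E$. It is *$\ell$-safe* if it never blames $\ell$ when its occurrences of unknowns are replaced by closed concrete values that do not mention $\ell$.

In the symbolic semantics $\mathsf R$, each value remembers a set of predicates, initially empty. We write $V\cdot E$ for $V$ with $E$ added to its set.

**Symbolic reductions**

$$\begin{array}{rcll}
\mathsf{mon}^\ell(E,V)&\longmapsto&V&\text{if }V\text{ remembers }E\\
\mathsf{mon}^\ell(E,V)&\longmapsto&\mathsf{if}\ (E\ V)\ (V\cdot E)\ \mathsf{blame}^\ell&\text{otherwise}\\
\bullet^{T\to T'}\,V&\longmapsto&\bullet^{T'}\ \text{ or }\ \mathsf{havoc}(V)\\
\mathsf{havoc}(V)&\longmapsto&\mathsf{havoc}(V\ \bullet^T)&\text{if }V:T\to T'\\
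\mathsf{if}\ \bullet\ E_1\ E_2&\longmapsto&E_1\ \text{ or }\ E_2
\end{array}$$

We present $\mathsf{havoc}([\,])$ as an evaluation frame, which stops without an answer on a base value.

When an argument is unknown, an integer operation returns $\bullet^{\mathsf N}$ and a Boolean operation returns either Boolean. Widening is given by a set $I$ of *tracked integers*: a computed integer outside $I$ is replaced by $\bullet^{\mathsf N}$.

### 2.2 A restriction needed for soundness

Unknowns are anonymous, so equal syntax need not mean equal contracts. Consider

$$\big(\lambda a.\lambda b.\ \mathsf{mon}^f(\lambda y.\,y\ne b,\ \mathsf{mon}^g(\lambda y.\,y\ne a,\ \bullet))\big)\ \bullet\ \bullet .$$

Both predicates become $\lambda y.\,y\neq\bullet$, so $\mathsf R$ skips the outer check and never blames $f$. Yet $f$ is blamed when $a=0$, $b=1$ and the checked value is $1$. Theorem 1 of [17] therefore fails for the rule as printed in the arXiv version.

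Let $|E|$ be $E$ with all remembered sets erased. For $d\in\mathbb N\cup\{\infty\}$, call $E$ *$d$-small* if $|E|$ contains no unknown and its $\lambda$s are nested at most $d$ deep. Let $\mathsf R_d$ be $\mathsf R$ with skipping restricted to $d$-small predicates. Theorem 3 shows that every $\mathsf R_d$ is sound. Our lower bound uses only programs on which $\mathsf R$ and $\mathsf R_\infty$ agree.

## 3. Counting without tests

### 3.1 Marking machines

A *marking machine* is a finite directed graph with a start node and an end node. Each edge carries a possibly empty sequence of instructions

$$c:=0,\qquad c{+}{+},\qquad \mathsf{mark}\ c\qquad\qquad(c\in\{x,y,z\}).$$

A *run* is any path from start to end, executed with all counters initially zero. The instruction $\mathsf{mark}\ c$ marks the number currently held by $c$. A run *escapes* if the final value of $x$ was never marked.

The machine cannot read its counters or its marks. Every constraint on an escaping run must come from the single condition at the end.

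### 3.2 Lining up holes

There are two ways to advance a counter while marking:

$$\mathsf{pre}(c)=\mathsf{mark}\ c;\ c{+}{+}\qquad\qquad \mathsf{post}(c)=c{+}{+};\ \mathsf{mark}\ c .$$

From zero, $h$ uses of $\mathsf{pre}$ followed by $s$ uses of $\mathsf{post}$ mark all of $[0,h+s]$ except for a *hole* at $h$. If the run escapes with final value $m$ and $s\ge m$, then $h=m$. This is an equality test, provided that $s$ is large. We arrange for each test to force a long enough tail $s$ in an earlier one.

**Phased runs**

```
prologue:     pre(y)* ;  pre(z)*

phase(p,q):   ( pre(x)^p ; pre(y)^q ; post(z)^400 )* ;
              (x,y,z) := (0,x,y)

epilogue:     ( x++ ; post(y) ; post(z) )*
```

A star denotes any number of repetitions. The assignment needs no copying. It resets $z$ and rotates the names of the counters, and the current naming is kept in the graph's nodes. The initial naming is chosen nondeterministically, and the end node requires the correct one.

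A *phased run* consists of the prologue, $n\ge1$ phases $(p_j,q_j)$ with $1\le q_j<p_j\le20$, and the epilogue. Let the prologue leave $(x,y,z)=(0,a_0,h_0)$, and let phase $j$ repeat its body $L_j$ times. That phase leaves $(0,a_j,h_j)$, where

$$a_j=p_jL_j,\qquad h_j=a_{j-1}+q_jL_j .$$

Put $h_{n+1}=a_n$. The final value $m$ of $x$ is the number of repetitions in the epilogue.

**Lemma 1 (Alignment).** *A phased run escapes if and only if $h_0=h_1=\dots=h_{n+1}=m$.*

### 3.3 Simulating a register machine

In an escaping run, consecutive phases are tied together by linear equations, which let us multiply. Between phases, define $D=2y-m$. For $1\le w<u\le10$, consider the two phases

$$(2u,\ u+w),\qquad(u+w,\ 2w).$$

Suppose that they repeat $L$ and $L'$ times and take $D$ to $D'$. The first hole is at $m$ exactly when the first equation below holds. The second equation restates the definition of $D'$.

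$$L=\frac{m-D}{2(u+w)},\qquad L'=\frac{m+D'}{2(u+w)}.\tag{1}$$

The second hole is at $m$ exactly when $2uL+2wL'=m$. Given (1), this says

$$wD'=uD.\tag{2}$$

Now take a Minsky machine $\mathcal A$ with two registers, both initially zero. We store its registers as the exponents of $3$ and $5$ in $D$.

| Instruction | $u/w$ | Phases |
|---|---|---|
| increment $r_1$ | $3/1$ | $(6,4),\ (4,2)$ |
| decrement $r_1$ | $4/3$ | $(8,7),\ (7,6)$ |
| increment $r_2$ | $10/1$ | $(20,11),\ (11,2)$ |
| decrement $r_2$ | $8/5$ | $(16,13),\ (13,10)$ |

The extra powers of $2$ ensure $u>w$, so that Lemma 1 applies.

The marking machine $M_{\mathcal A}$ keeps three more things in its nodes: the state of $\mathcal A$, the counters modulo $15$, and a residue $\rho$ chosen at the start. It proceeds as follows.

1. Execute the prologue. Continue only if $2y-\rho$ is coprime to $15$.
2. Follow the instructions of $\mathcal A$ using the table. Treat $r_1$ as zero when $3\nmid 2y-\rho$, and $r_2$ as zero when $5\nmid 2y-\rho$.
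3. In the halting state, execute a phase $(4,1)$ and then the epilogue. Move to the end node only if $x\equiv\rho\pmod{15}$.

These conditions only determine which edges the finite graph has.

**Theorem 1 (Escape).** *$M_{\mathcal A}$ has an escaping run if and only if $\mathcal A$ halts. Hence the existence of an escaping run of a marking machine is $\Sigma^0_1$-complete.*

*Proof.* (Sketch) By Lemma 1 and (2), an escaping run simulates $\mathcal A$ faithfully. Conversely, a halting computation determines repetition counts through (1). The full proof is in Appendix A.1. ∎

### 3.4 Redundant computations

Global value numbering studies flowcharts with nondeterministic branching and uninterpreted operators, in which values are terms. Call an assignment *redundant* if, on every path reaching it, the term it computes was computed earlier on that path.

**Corollary 1.** *Redundancy is undecidable for flowcharts with four variables, one constant, two unary operators and no guards.*

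*Proof.* Initialize $x,y,z$ to a constant $o$. Translate reset, increment and mark as $c:=o$, $c:=s(c)$ and $t:=p(c)$. Append the assignment $t:=p(x)$. It is redundant exactly when no run escapes. ∎

## 4. From marks to contracts

We represent counters by closures, and the set of marks by the memory of one unknown value.

**The components of Figure 1**

$$\begin{aligned}
\mathsf{zero}&=\lambda u.u\qquad\qquad \mathsf{succ}=\lambda c.\lambda u.\ c\,(u+1)\\
\mathsf{ne}(c)&=\lambda y.\ \mathsf{false?}(\mathsf{zero?}(y-c\ 0))\\
\mathsf{guard}&=\mathsf{mon}^{g,f}\big(\mathsf{any}\mapsto\lambda c.(\mathsf{any}\mapsto\mathsf{flat}(\mathsf{ne}(c))),\ \lambda c.\lambda v.v\big)\\
\mathsf{use}&=\mathsf{mon}^{g,f}\big(\mathsf{any}\mapsto\lambda c.(\mathsf{flat}(\mathsf{ne}(c))\mapsto\mathsf{any}),\ \lambda c.\lambda v.v\big)
\end{aligned}$$

Let $M$ be a marking machine. By adding empty edges, we may assume that each node has at most two outgoing edges and the end node has none. The program $P_M$ is one tail-recursive loop with these arguments:

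- the current node, encoded by Booleans;
- $x,y,z:\mathsf N\to\mathsf N$, initially $\mathsf{zero}$;
- $v$, initially $\bullet^{\mathsf N}$;
- a step number $i$, initially $0$ and incremented on each iteration.

The loop chooses an edge by evaluating $\bullet^{\mathsf N\to\mathsf B}\ i$. A reset replaces $c$ by $\mathsf{zero}$, an increment replaces it by $\mathsf{succ}\ c$, and a mark replaces $v$ by $\mathsf{guard}\ c\ v$. At the end node the loop returns $\mathsf{use}\ x\ v$. At any other dead end it returns $0$.

The counter closures also run by tail calls, so the evaluation contexts of $P_M$ have bounded depth.

**Theorem 2 (Lower bound).** *Fix any set $I$ of tracked integers, possibly empty. The following are equivalent:*

1. *$M$ has an escaping run;*
2. *$P_M$ is not $f$-safe;*
3. *$P_M$ blames $f$ in $\mathsf R$, or equivalently in $\mathsf R_\infty$.*

*Consequently, every algorithm that accepts only $f$-safe programs, whether or not it always terminates, fails to accept infinitely many $P_M$ that never blame $f$ in $\mathsf R_\infty$.*

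*Proof.* Let $c_0=\mathsf{zero}$ and $c_{n+1}=\lambda u.\,c_n(u+1)$. Every execution, concrete or symbolic, follows a path of $M$ with counter value $n$ represented by $c_n$. No predicate contains an unknown, so $\mathsf R$ and $\mathsf R_\infty$ agree. Only the precondition $\mathsf{ne}(c)$ of $\mathsf{use}$ can blame $f$.

Concretely, $\mathsf{ne}(c_n)$ tests whether its argument differs from $n$. Thus $f$ is blamed exactly when the end node is reached with $v$ equal to the final value of $x$ and different from every marked number. Such a run escapes. Conversely, any escaping run is realized by taking $v$ to be its final value and the unknown function to be a table of its choices.

Symbolically, every path can be followed, and $\mathsf{ne}(c_n)$ can return either Boolean on an unknown. The terms $\mathsf{ne}(c_n)$ are pairwise distinct, so $v$ remembers $\mathsf{ne}(c_n)$ exactly when $n$ has been marked. The last check can therefore fail exactly when the run escapes.

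By Theorem 1, the $f$-safe programs $P_M$ are not recursively enumerable, whereas those accepted by an algorithm are. ∎

For finite $I$, the undecidability is due to remembering alone. Without skipping, remembered sets play no role, and the semantics is a finite-data typed program to which model checking applies.

The semantics $\mathsf R$ is undecidable even for programs with finitely many concrete states.

**Corollary 2.** *Blame in $\mathsf R$ is undecidable for tail-recursive loops whose arguments are all Booleans.*

*Proof.* Drop $i$, branch on $\bullet^{\mathsf B}$, and start $v$ at $\bullet^{\mathsf B}$. Take $\mathsf{zero}=\mathsf{tt}$ and

$$\mathsf{succ}\ c=\mathsf{mon}^g(\lambda y.\,\mathsf{if}\ c\ \mathsf{tt}\ \mathsf{tt},\ \mathsf{tt}),\qquad \mathsf{ne}(c)=\lambda y.\,\mathsf{if}\ c\ y\ y .$$

The counters $c_{n+1}=\mathsf{tt}\cdot(\lambda y.\,\mathsf{if}\ c_n\ \mathsf{tt}\ \mathsf{tt})$ are pairwise distinct, so the symbolic argument above applies unchanged. ∎

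A better comparison of contracts can remove the effect in Corollary 2. Theorem 2 applies to every sound verifier.

## 5. Remembering to a bounded depth

The lower bound compares separately built closures of unbounded depth. We now show that bounding this depth is enough to restore decidability.

### 5.1 Stamps and views

The semantics $\mathsf S_d$ gives values identities. Its values are constants, stamped unknowns $\bullet_a$, and stamped closures $(\lambda X.E)_a$. Each occurrence of an unknown in the program has its own stamp. An unknown created by a rule receives a fresh stamp, as does a $\lambda$ that reaches evaluation position.

The *view* $\lfloor E\rfloor_d$ opens closures to depth $d$:

$$\lfloor\bullet_a\rfloor_d=a,\qquad \lfloor(\lambda X.E)_a\rfloor_0=a,\qquad \lfloor(\lambda X.E)_a\rfloor_{d+1}=\lambda X.\lfloor E\rfloor_d .$$

It acts homomorphically on all other syntax, including unstamped $\lambda$s. We set $\infty+1=\infty$.

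A state $(K,E)$ has a set $K$ of *keys* of passed checks, initially empty. Values no longer carry sets. The two monitor rules are replaced by the following, where $\mathsf{test}^\ell_\kappa([\,],V)$ is an evaluation frame and $W$ is a value.

**Contract checking with keys**

$$\begin{array}{rcll}
(K,\mathsf{mon}^\ell(E,V))&\longmapsto&(K,\mathsf{test}^\ell_\kappa(E\ V,V))&\text{where }\kappa=\lfloor E\ V\rfloor_d\\
(K,\mathsf{test}^\ell_\kappa(W,V))&\longmapsto&(K\cup\{\kappa\},V)&\text{if }W\ne\mathsf{ff}\\
(K,\mathsf{test}^\ell_\kappa(W,V))&\longmapsto&(K,\mathsf{blame}^\ell)&\text{if }W\ne\mathsf{tt}\text{ and }\kappa\notin K
\end{array}$$

A repeated check still runs its predicate, but it cannot itself fail.

Even depth zero is useful. Apply the function

$$\mu r.\lambda c.\lambda v.\ \mathsf{if}\ (\bullet\ (c\ 0))\ v\ \big(\mathsf{use}\ c\ (r\ (\mathsf{succ}\ c)\ (\mathsf{guard}\ c\ v))\big)$$

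to $\mathsf{zero}$ and $\bullet^{\mathsf N}$. Its stack, closures and set of keys all grow without bound. Each call of $\mathsf{use}$ sees the same stamps as an earlier call of $\mathsf{guard}$, so $\mathsf S_0$ never blames $f$.

### 5.2 Soundness and decidability

**Theorem 3 (Soundness and precision).** *Fix $I$ and $d\in\mathbb N\cup\{\infty\}$, and let $P$ be a program.*

1. *If $P$ is not $\ell$-safe, then $P$ blames $\ell$ in $\mathsf S_d$.*
2. *If $P$ blames $\ell$ in $\mathsf S_d$, then $P$ blames $\ell$ in $\mathsf R_d$.*

**Theorem 4 (Decidability).** *Let $I$ be finite. Whether a program blames a given label in $\mathsf S_d$ is decidable if and only if $d$ is finite.*

*Proof.* (Sketch) For finite $d$, the key of a failing check mentions boundedly many stamps. We guess these and merge all the others, which leaves a program over finite data. For $d=\infty$, Theorems 2 and 3 apply. Full proofs of Theorems 3 and 4 are in Appendices A.2–A.4. ∎

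The decidable semantics lose nothing that exhaustive execution in $\mathsf R_\infty$ can establish.

**Corollary 3.** *If $P$ reaches finitely many terms in $\mathsf R_\infty$ and never blames $\ell$, then it never blames $\ell$ in $\mathsf S_d$ for all sufficiently large finite $d$.*

*Proof.* Only finitely many predicates are checked, so $\mathsf R_d$ and $\mathsf R_\infty$ agree on $P$ for large $d$. Apply Theorem 3. ∎

## 6. Related work

**Contract verification.** Nguyễn, Tobin-Hochstadt and Van Horn [14, 15] extend [17] with a heap of named unknowns and an external solver. Our stamps follow their heap addresses. They prove soundness and, in [15], relative completeness of counterexample search. That completeness result concerns finding blame, while Theorem 2 concerns certifying its absence.

**Higher-order model checking.** Our upper bound relies on the decidability results of Ong [16], Kobayashi [9], and Tsukada and Kobayashi [18]. Tracking a few guessed names is the idea behind Wolper's data independence [19] and Kobayashi's resource analysis [9]. Our soundness proof uses step indexing [4].

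**Uninterpreted programs.** Equalities between uninterpreted terms in flowcharts can be decided by global value numbering [6, 8]. The result closest to Corollary 1 is due to Müller-Olm, Rüthing and Seidl [13]. They decide any given positive Boolean combination of such equalities, even with disequality guards, and show that equality guards cause undecidability. Redundancy asks about a disjunction of equalities whose length grows with the path.

The other undecidability results we know for uninterpreted programs also use guards. Luckham, Park and Paterson [10] branch on predicates, and Mathur, Madhusudan and Viswanathan [11] assume equalities. To our knowledge, Corollary 1, which has no guards, is new.

**Counters and clocks.** Storing registers as prime exponents is due to Minsky [12]. Computing with counters that wrap at a common bound comes from parametric timed automata [3] and hybrid automata [7]. Those models can test a clock against the bound. Lemma 1 obtains the same effect without tests.

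Undecidability is also known for weak cost register automata [2], even with three registers [5]. These combine registers by taking minima, which marking machines cannot do. For counters with only increment and reset, boundedness questions are decidable [1].

## 7. Conclusion

For simply typed programs with finitely many tracked integers, the bounds on environments and control in [17] can be replaced by a bound on how deeply closures are compared. No sound verifier captures the rule at unbounded depth, even on a single loop.

Our upper bound covers flat and dependent function contracts, and not the untyped language or the further contract combinators of [17]. We have not settled the escape problem for two counters.

## References

1. P. A. Abdulla, P. Krcal and W. Yi. R-automata. *CONCUR*, 2008.
2. S. Almagor, M. Cadilhac, F. Mazowiecki and G. A. Pérez. Weak cost register automata are still powerful. *DLT*, 2018.
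3. R. Alur, T. A. Henzinger and M. Y. Vardi. Parametric real-time reasoning. *STOC*, 1993.
4. A. W. Appel and D. McAllester. An indexed model of recursive types for foundational proof-carrying code. *TOPLAS*, 2001.
5. L. Daviaud and A. Ryzhikov. Universality and forall-exactness of cost register automata with few registers. *MFCS*, 2023.
6. S. Gulwani and G. C. Necula. A polynomial-time algorithm for global value numbering. *SAS*, 2004.
7. T. A. Henzinger, P. W. Kopke, A. Puri and P. Varaiya. What's decidable about hybrid automata? *JCSS*, 1998.
8. G. A. Kildall. A unified approach to global program optimization. *POPL*, 1973.
9. N. Kobayashi. Types and higher-order recursion schemes for verification of higher-order programs. *POPL*, 2009.
10. D. C. Luckham, D. M. R. Park and M. S. Paterson. On formalised computer programs. *JCSS*, 1970.
11. U. Mathur, P. Madhusudan and M. Viswanathan. Decidable verification of uninterpreted programs. *POPL*, 2019.
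12. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
13. M. Müller-Olm, O. Rüthing and H. Seidl. Checking Herbrand equalities and beyond. *VMCAI*, 2005.
14. P. C. Nguyễn, S. Tobin-Hochstadt and D. Van Horn. Soft contract verification. *ICFP*, 2014.
15. P. C. Nguyễn, S. Tobin-Hochstadt and D. Van Horn. Higher-order symbolic execution for contract verification and refutation. *JFP*, 2017.
16. C.-H. L. Ong. On model-checking trees generated by higher-order recursion schemes. *LICS*, 2006.
17. S. Tobin-Hochstadt and D. Van Horn. Higher-order symbolic execution via contracts. arXiv:1103.1362.
18. T. Tsukada and N. Kobayashi. Complexity of model-checking call-by-value programs. *FoSSaCS*, 2014.
19. P. Wolper. Expressing interesting properties of programs in propositional temporal logic. *POPL*, 1986.

## A. Proofs

### A.1 Marking machines

*Proof of Lemma 1.* The prologue marks $[0,a_0)$ and $[0,h_0)$. Phase $j$ marks $[0,a_j)$, $[a_{j-1},h_j)$ and $(h_{j-1},\,h_{j-1}+400L_j]$. The epilogue marks $(a_n,a_n+m]$ and $(h_n,h_n+m]$.

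Put $s_j=400L_{j+1}$ for $j<n$, and $s_n=s_{n+1}=m$. The marked set is then

$$\bigcup_{j=0}^{n+1}\big([0,h_j+s_j]\setminus\{h_j\}\big).$$

If every $h_j$ equals $m$, the run escapes.

Conversely, suppose that it escapes. For each $j$, either $h_j=m$ or $h_j+s_j<m$. So $h_j\le m$ always holds, and $s_j\ge m$ implies $h_j=m$. In particular, $h_n=h_{n+1}=m$.

We continue by downward induction on $j<n$, first showing that $a_{j+1}\ge m/20$. If $j+1=n$, then $a_{j+1}=m$. Otherwise,

$$q_{j+2}L_{j+2}\le\tfrac{19}{20}\,a_{j+2}\le\tfrac{19}{20}\,h_{j+3}\le\tfrac{19}{20}\,m,$$

and $h_{j+2}=m$ gives $a_{j+1}=m-q_{j+2}L_{j+2}\ge m/20$. In both cases $s_j=400\,a_{j+1}/p_{j+1}\ge m$, so $h_j=m$. ∎

*Proof of Theorem 1.* Take an escaping run of $M_{\mathcal A}$. It is phased, so all its holes equal $m$. It reaches the end node, so $\rho\equiv m$ and $2y-\rho\equiv D\pmod{15}$ between phases.

After the prologue, $D$ is an integer coprime to $15$. It is therefore nonzero, and its exponents of $3$ and $5$ are zero. By (2), each pair of phases changes these exponents as the corresponding instruction changes the registers. By induction, every zero test is answered correctly. The run reaches the halting state, so $\mathcal A$ halts.

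Conversely, suppose that $\mathcal A$ halts after $t$ increments and decrements. Let

$$D_0=8008=2^3\cdot7\cdot11\cdot13,$$

and obtain $D_1,\dots,D_t$ by applying the multipliers in turn. Each $D_i$ has the form $8008\cdot2^e3^{r_1}5^{r_2}$ with nonnegative exponents, and the sequence increases. Put $m=2D_t$ and $\rho=m\bmod15$.

Run the prologue with $h_0=m$ and $a_0=(m+D_0)/2$. For each instruction, choose the repetition counts by (1). They are nonnegative because $0<D_i<m$. They are integers because $2(u+w)\in\{8,14,22,26\}$ divides $8008$. By (1) and (2), all the resulting holes equal $m$.

At the halting state, $y=(m+D_t)/2=3m/4$. Repeat the last phase $m/4$ times, so that $h_n=a_n=m$, and repeat the epilogue $m$ times. This is a run of $M_{\mathcal A}$, and it escapes by Lemma 1.

Halting of two-register machines started at zero is $\Sigma^0_1$-complete [12], and escaping runs can be enumerated. ∎

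### A.2 Soundness

Fix $\ell$. We define *$k$-harmless* closed concrete values and terms by induction on types.

- Every base value is $k$-harmless.
- A function value $W$ is $k$-harmless if $W\,W'$ is a $j$-harmless term for all $j\le k$ and all $j$-harmless values $W'$.
- A term is $k$-harmless if it does not blame $\ell$ within $k$ steps, and any value it reaches in $j\le k$ steps is $(k-j)$-harmless.

The property is downward closed in $k$. By determinism, if $E$ reduces to $E'$ in $j\le k$ steps, then $E$ is $k$-harmless exactly when $E'$ is $(k-j)$-harmless.

**Lemma 2.** *A closed, well-typed concrete term that does not mention $\ell$ is $k$-harmless for every $k$.*

*Proof.* Generalize to open terms, replacing free $\lambda$-variables by $k$-harmless values and free $\mu$-variables by $k$-harmless terms. Induct on the typing derivation. Abstraction and application follow from the function clause and downward closure. Operations return base values, and conditionals select harmless branches. A monitor evaluates harmless terms, and then returns its harmless argument or blames another label. For $\mu X.E$, use an inner induction on $k$, since unfolding takes one step. ∎

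Let $\theta$ map stamps to closed concrete values of the appropriate types. Extend it to terms and keys by replacing unknowns and bare stamps, erasing closure stamps, and reading $\mathsf{test}^\ell_\kappa(E,V)$ as $\mathsf{if}\ \theta E\ \theta V\ \mathsf{blame}^\ell$.

For a term $E$ without $\mathsf{havoc}$, call $(K,E,\theta)$ *consistent* if:

- $\theta(a)=\theta(\lambda X.E')$ for each closure $(\lambda X.E')_a$ in $E$;
- $\theta\kappa$ reduces to $\mathsf{tt}$ for each $\kappa\in K$;
- $\theta\kappa$ reduces to $\theta E'$ for each frame $\mathsf{test}_\kappa(E',V)$ in $E$.

The first condition gives $\theta\lfloor E'\rfloor_d=\theta E'$ for subterms $E'$ of $E$.

**Lemma 3.** *Let $(K,E,\theta)$ be consistent, with $\theta(a)$ $k$-harmless for every unknown $\bullet_a$ in $E$. If $\theta E$ is not $k$-harmless, then $(K,\mathsf{havoc}(E))$ blames $\ell$ in $\mathsf S_d$.*

*Proof.* Induct on $k$, and for each $k$ treat values first. Stamping steps extend $\theta$ without changing $\theta E$, and only finitely many occur in a row, so we perform them silently.

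*Case: $E$ is a value.* Constants and unknowns are mapped to harmless values, so $E=(\lambda X.E')_a$. There are $j\le k$ and a $j$-harmless $W$ such that $\theta E\ W$ is not $j$-harmless. Then $j\ge1$, and $[W/X]\theta E'$ is not $(j-1)$-harmless. The term $\mathsf{havoc}(E)$ reduces to $\mathsf{havoc}([\bullet_b/X]E')$. Set $\theta(b)=W$ and apply the induction hypothesis.

*Case: $E=\mathcal E[\mathsf{blame}^{\ell'}]$.* Since $\theta E$ is not harmless, $\ell'=\ell$.

*Case: $E=\mathcal E[\bullet_a\,V]$.* If $\theta V$ is not $k$-harmless, reduce the redex to $\mathsf{havoc}(V)$ and use the value case. Otherwise $\theta(a)\ \theta V$ is $k$-harmless. Since $\theta E$ reaches a value or blames $\ell$ within $k$ steps, this call returns some $W$ in $j$ steps, where $1\le j\le k$. The value $W$ is $(k-j)$-harmless, and $(\theta\mathcal E)[W]$ is not. Reduce the redex to a fresh $\bullet_b$, set $\theta(b)=W$, and apply the induction hypothesis.

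*Case: $E=\mathcal E[\mathsf{test}_\kappa(W,V)]$.* Here $\theta\kappa$ reduces to $\theta W$. If $\theta W=\mathsf{tt}$, the passing step is available and preserves consistency. If $\theta W=\mathsf{ff}$, then $\kappa\notin K$ by determinism, so the failing step is available. Either way we match one concrete step and apply the induction hypothesis.

*Remaining cases.* The concrete step is matched by one step of $\mathsf S_d$. A conditional or Boolean operation on an unknown follows $\theta$. An unknown produced by arithmetic is mapped to the concrete result. A new test frame is consistent because $\theta\lfloor E'\,V\rfloor_d=\theta(E'\,V)$. Apply the induction hypothesis at $k-1$. ∎

*Proof of Theorem 3(1).* Let $\theta$ be an instantiation of $P$ that blames $\ell$ in $k$ steps. By Lemmas 2 and 3, $(\emptyset,\mathsf{havoc}(P))$ blames $\ell$. As $P$ has base type, the blame arises in $P$ itself. ∎

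### A.3 Precision

*Proof of Theorem 3(2).* A term $t$ of $\mathsf R_d$ *matches* a state $(K,e)$ of $\mathsf S_d$ if they have the same structure apart from remembered sets and stamps, subject to two conditions.

- If a value in $t$ remembers a $d$-small predicate $E$, then its counterpart in $e$ is a value $\tilde V$, and the key $|E|\ \lfloor\tilde V\rfloor_d$ is in $K$.
- A pending check $\mathsf{if}\ t'\ (V\cdot E)\ \mathsf{blame}^{\ell'}$ corresponds to a frame $\mathsf{test}^{\ell'}_\kappa(e',\tilde V)$, with $t'$ and $V$ matching $e'$ and $\tilde V$. The new predicate $E$ does not yet count as remembered. If it is $d$-small, then $\kappa=|E|\ \lfloor\tilde V\rfloor_d$.

If a $d$-small $E$ matches $\tilde E$, then $\lfloor\tilde E\rfloor_d=|E|$. Matching is preserved by substituting matching values, by enlarging $K$, and by shrinking remembered sets.

We prove the following by induction on $n$. If $P$ reaches $\mathcal E[t]$ in $\mathsf R_d$, and $t$ matches a state that blames $\ell$ in $n$ steps, then $P$ blames $\ell$ in $\mathsf R_d$. The theorem is the case $t=P$.

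The case $n=0$ is immediate. A stamping step leaves $t$ unchanged. Any other step is matched by the corresponding step of $\mathsf R_d$, unless the redex of $t$ is a skipped check $\mathsf{mon}(E,V)$.

In that case, $\mathsf S_d$ enters a frame $\mathsf{test}_\kappa(\tilde E\,\tilde V,\tilde V)$ with $\kappa\in K$. There are two possibilities.

- *The run leaves this frame.* Since $\kappa\in K$, it does so by returning $\tilde V$. The result of skipping matches the new state, and fewer steps remain.
- *The run stays inside it.* Then $(K,\tilde E\,\tilde V)$ blames $\ell$ in fewer than $n$ steps. The value $V$ acquired $E$ at an earlier check. So $P$ reaches some $\mathcal E'[E\,V']$, where $V'$ is $V$ with a smaller remembered set. The term $E\,V'$ matches $(K,\tilde E\,\tilde V)$.

The induction hypothesis applies in both. ∎

### A.4 Decidability

We use the following result [9, 18]: *it is decidable whether a closed, simply typed, call-by-value program with recursion, finite base types, pairs and nondeterministic choice can reach a designated term $\mathsf{fail}$.*

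*Proof of Theorem 4.* For $d=\infty$, Theorems 2 and 3 show that $P_M$ blames $f$ in $\mathsf S_\infty$ exactly when $M$ has an escaping run. This is undecidable by Theorem 1. Now let $d$ be finite.

*Keys have finitely many shapes.* Each closure or predicate in a run is an instance of a subterm occurrence of $P$. The instance replaces $\mu$-variables by their defining terms, and the $\lambda$-variables in scope by values.

Hence the $(e+1)$-view of a closure is determined by its occurrence and the $e$-views of those values. Likewise, a key is determined by the monitor's occurrence and the $d$-views of the checked value and the values in scope. Only finitely many constants occur. By induction on $e\le d$, views and keys range over computable finite sets once all stamps are identified. Let $r$ bound the number of stamps in a key.

*Finitely many colours suffice.* Call a run *relaxed* if it ignores the condition $\kappa\notin K$. This condition affects only the last step of a run. So $P$ blames $\ell$ exactly when some relaxed run ends by failing a test with label $\ell$ whose key $\kappa$ differs from every key passed earlier.

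For a given run, the latter condition holds exactly when some colouring $\chi$ of stamps by $\{0,\dots,r\}$ makes $\chi(\kappa)$ differ from $\chi(\kappa')$ for every passed key $\kappa'$. One direction is immediate. For the other, give the stamps of $\kappa$ distinct nonzero colours, and give all other stamps colour $0$. Then $\chi(\kappa')=\chi(\kappa)$ implies $\kappa'=\kappa$.

*Reduction to finite data.* We translate $P$ into a program $Q$. It begins by choosing a coloured key $\tau$ and a colour for each unknown of $P$. It then evaluates $P$, pairing each value with a *tag* that lists its coloured views at depths $0,\dots,d$. There are finitely many tags, and the tag of a base value determines its behaviour.

Whenever a closure or unknown is created, $Q$ chooses its colour nondeterministically. By the first part of the proof, its tag can be computed by a finite table from that colour and the tags in scope. The coloured key of a check is computed in the same way. Unknown functions and $\mathsf{havoc}$ are defined by mutual induction on types, following their reduction rules.

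If a test with coloured key $\tau$ passes, $Q$ diverges. If a test with coloured key $\tau$ and label $\ell$ fails, $Q$ executes $\mathsf{fail}$. On any other failure it diverges. Thus $Q$ never needs to store $K$.

The executions of $Q$ that reach $\mathsf{fail}$ correspond exactly to the coloured relaxed runs described above. So $Q$ reaches $\mathsf{fail}$ if and only if $P$ blames $\ell$ in $\mathsf S_d$, and the cited result decides this. ∎
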